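# A DIRECT PROOF OF NORMAN'S NORMAL LIMIT THEOREM FOR LEARNING MODELS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In the two-choice learning models of Bush and Mosteller [3], the probability $p_n$ of the first response moves toward 1 or toward 0 after each trial. Writing $\Delta_n=p_{n+1}-p_n$, we consider the Markov process on $[0,1]$ for which, given $p_n=p$,

$$\Delta_n=\begin{cases}\theta(1-p)&\text{with probability }\varphi(p),\\ -\zeta\theta p&\text{with probability }1-\varphi(p).\end{cases}\tag{1}$$

Here $\zeta>0$ is fixed, the learning rate satisfies $0<\theta<\min(1,1/\zeta)$, and

$$\varphi\in C^2([0,1]),\qquad 0<\varphi(p)<1\quad\text{for }0\le p\le1.\tag{2}$$

Under these conditions the distribution of $p_n$ converges, as $n\to\infty$, to a distribution $F_\theta$ that is the same for every initial distribution (Karlin [8], Theorem 37). We use this fact only to define $F_\theta$.

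McGregor and Zidek [10] found that $F_\theta$ is asymptotically normal as $\theta\to0$ when $\zeta=1$ and $\varphi\equiv\frac12$. The main theorem of Norman ([11], Theorem 1) gives asymptotic normality whenever (2) holds and

$$\varphi'(p)<\frac{\varphi(p)+\zeta(1-\varphi(p))}{1-p+\zeta p},\qquad 0\le p\le1.\tag{3}$$

This note gives a shorter and more elementary proof of that theorem.

Norman begins by bounding the second moments of the normalized distributions. He then expands their characteristic functions, passes to a subsequential limit by compactness and uniform integrability, and identifies the limit from a differential equation. Chen, Mou and Maguluri [4] follow the same plan for stochastic approximation with constant steps. For decreasing steps, Chung [5] had obtained normality by estimating moments of all orders. Stein's method [13] avoids subsequences, but its usual steady-state form still has moment bounds as one of its components; see Braverman, Dai and Feng [2] and Wang et al. [14]. Other recent work on stochastic approximation includes the successive comparisons with simpler recursions of Zhang and Xie [15], and the study of Gaussian limits without stationary moments by Li and Wu [9].

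The proof below needs no preliminary information about $F_\theta$. Given a suitable test function with normal mean zero, we write down a function $g$ whose expected one-step increment, divided by $\theta$, equals the test function up to an error that is small *uniformly over the whole state space*. The increment has mean zero in the steady state, and the theorem follows. There is no moment estimate, compactness argument or Fourier transform, and no auxiliary limit theorem is quoted.

The closest earlier argument is that of Röllin [12], who expands an antiderivative of the solution of Stein's equation at two equally distributed random variables, following the generator interpretation of Barbour [1]. Our Lemma 1 is an easy instance of well-known bounds for that solution (see, for example, Gaunt [7]). What we add is to divide the solution, before integrating it, by the secant slope of the drift. This makes the drift term exact and moves the nonlinearity to a term that decays at infinity. A related idea, adapting Stein's equation itself to a nonlinear drift, appears in Döbler [6].

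Section 2 contains the whole proof of the main theorem. Sections 3 and 4 show that the same argument gives Norman's other two normal limit theorems, for nonlinear learning functions and for pattern models. The argument is one-dimensional, and it does not address his nonnormal limits, in which one learning rate stays fixed.

**2. Lemma 1 and Theorem 1.** Let $\Phi$ be the standard normal distribution function.

LEMMA 1. *Let $h\in C^1(\mathbb R)$ be constant on $(-\infty,-R]$ and on $[R,\infty)$ for some $R>0$, and let $\int h\,d\Phi=0$. Then the equation*

$$f'(x)-xf(x)=h(x)\tag{4}$$

*has a solution $f\in C^2(\mathbb R)$ for which $f$, $f'$, $f''$ and $xf'(x)$ are bounded.*

PROOF. A $C^2$ solution is

$$f(x)=e^{x^2/2}\int_{-\infty}^x h(t)e^{-t^2/2}\,dt=-e^{x^2/2}\int_x^\infty h(t)e^{-t^2/2}\,dt .$$

Put $t=x-s$ in the first integral when $x<-R$, and $t=x+s$ in the second when $x>R$. On each of these half-lines $f$ is then seen to be a constant multiple of $\int_0^\infty e^{-|x|s-s^2/2}\,ds$, whose $k$th derivative has absolute value at most $\int_0^\infty s^ke^{-|x|s}\,ds=k!/|x|^{k+1}$. On $[-R,R]$ the four functions are bounded by continuity. ∎

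From (1) we have, with $K=\max(1,\zeta)$,

$$|\Delta_n|\le K\theta,\qquad E[\Delta_n\mid p_n=p]=\theta W(p),\qquad E[\Delta_n^2\mid p_n=p]=\theta^2N(p),\tag{5}$$

where

$$W(p)=(1-p)\varphi(p)-\zeta p(1-\varphi(p)),\qquad N(p)=(1-p)^2\varphi(p)+\zeta^2p^2(1-\varphi(p)).$$

Condition (3) says exactly that $W'<0$. By (2), $W(0)>0>W(1)$ and $N>0$. Hence $W$ has a single zero $\rho$, which lies in $(0,1)$, and we may define $\sigma>0$ by

$$\sigma^2=\frac{N(\rho)}{2|W'(\rho)|}.\tag{6}$$

THEOREM 1 (Norman). *If (1)–(3) hold, then for every real $y$*

$$\lim_{\theta\to0}F_\theta(\rho+\theta^{1/2}y)=\Phi(y/\sigma).\tag{7}$$

PROOF. Factor the drift as

$$W(p)=-(p-\rho)\,a(p),\qquad a(p)=-\int_0^1W'(\rho+t(p-\rho))\,dt.$$

The function $a$ is positive and $C^1$ on $[0,1]$, and therefore so is $b=1/a$.

Put $\varepsilon=\sigma\theta^{1/2}$ and $x=(p-\rho)/\varepsilon$. Fix $h$ and $f$ as in Lemma 1. All $O$ terms below are uniform in $p$ and $n$. Choose $g\in C^2([0,1])$ with

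$$g'(p)=\varepsilon^{-1}b(p)f(x).\tag{8}$$

Then

$$W(p)g'(p)=-xf(x),\qquad \varepsilon^2g''(p)=b(p)f'(x)+\varepsilon b'(p)f(x).$$

Moving $p$ by at most $K\theta$ moves $x$ by $O(\varepsilon)$. Since $b,b',f,f',f''$ are bounded, it follows that $\varepsilon^2g''(q)=b(p)f'(x)+O(\varepsilon)$ for all $q\in[0,1]$ with $|q-p|\le K\theta$. Taylor's formula $g(p+\Delta)-g(p)=\Delta g'(p)+\frac12\Delta^2g''(q)$, together with (5), now gives

$$\theta^{-1}E[g(p_{n+1})-g(p_n)\mid p_n=p]=-xf(x)+\frac{N(p)b(p)}{2\sigma^2}f'(x)+O(\varepsilon).\tag{9}$$

The coefficient of $f'(x)$ is Lipschitz in $p$ and equals 1 at $p=\rho$ by (6), so it is $1+O(\varepsilon|x|)$. Since $xf'(x)$ is bounded, (4) turns (9) into

$$\theta^{-1}E[g(p_{n+1})-g(p_n)\mid p_n=p]=h(x)+O(\varepsilon).\tag{10}$$

Take expectations in (10) and let $n\to\infty$ with $\theta$ fixed. The left side tends to 0, because $E[g(p_n)]$ converges. Writing $G_\theta(x)=F_\theta(\rho+\varepsilon x)$, we obtain

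$$\int h\,dG_\theta=O(\varepsilon).\tag{11}$$

Finally, given $z<z'$, take a $C^1$ function $u$ that decreases from 1 on $(-\infty,z]$ to 0 on $[z',\infty)$. With $h=u-\int u\,d\Phi$, (11) yields

$$\limsup_{\theta\to0}G_\theta(z)\le\Phi(z'),\qquad \liminf_{\theta\to0}G_\theta(z')\ge\Phi(z).$$

As $\Phi$ is continuous, $G_\theta\to\Phi$ everywhere, which is (7). ∎

The factor $b(p)$ in (8) is what removes the moment estimate. With the constant $b(\rho)$ in its place, the drift would leave the error $(1-a(p)/a(\rho))\,xf(x)$ in (9). In general $xf(x)$ does not vanish at infinity, so this error is not uniformly small, and one is led to prove separately that $F_\theta$ concentrates near $\rho$. With $b(p)$, the only variable coefficient multiplies $f'(x)$, which is already small when $p$ is far from $\rho$.

**3. Theorems 2 and 3.** The form of the transitions entered the proof only through (5), and (5) need not hold exactly.

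THEOREM 2. *For each $\theta$ in a set of positive numbers accumulating at 0, let $\{p_n\}$ be a Markov process on a closed subset of $[0,1]$ whose distribution converges to $F_\theta$ as $n\to\infty$. Suppose that, uniformly in $n$ and in the state $p$,*

$$|\Delta_n|\le K\theta,\quad E[\Delta_n\mid p_n=p]=\theta W(p)+O(\theta^2),\quad E[\Delta_n^2\mid p_n=p]=\theta^2N(p)+O(\theta^3),\tag{12}$$

*where $K$, $W$ and $N$ do not depend on $\theta$, $W\in C^2([0,1])$, and $N$ is Lipschitz on $[0,1]$. Suppose also that for some $\rho\in(0,1)$*

$$(p-\rho)W(p)<0\ \text{ for }p\ne\rho,\qquad W'(\rho)<0,\qquad N(\rho)>0.\tag{13}$$

*Then (7) holds with $\sigma$ given by (6).*

PROOF. By (13), $W(\rho)=0$ and the $C^1$ function $a$ is again positive on $[0,1]$. Define $g$ by (8). Since $g'=O(\varepsilon^{-1})$ and $g''=O(\varepsilon^{-2})$, the remainders in (12) add $O(\theta/\varepsilon)+O(\theta^2/\varepsilon^2)=O(\varepsilon)$ to the right side of (9). Thus (9) still holds, and the rest of the proof of Theorem 1 applies unchanged. ∎

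Any stationary distribution may serve as $F_\theta$, since the process can be started in it.

We turn to nonlinear learning functions. Let $L$ be a $C^3$ map of $[0,1]\times[0,\delta]$ into $[0,1]$, where $\delta>0$, and put $v(p)=(\partial L/\partial\theta)(p,0)$. Assume that

$$L(p,0)=p,\qquad L(1,\theta)=1,\qquad v>0\ \text{on }[0,1),\qquad v'<0\ \text{on }[0,1].\tag{14}$$

In place of (1), suppose that, given $p_n=p$,

$$p_{n+1}=\begin{cases}L(p,\theta)&\text{with probability }\varphi(p),\\ 1-L(1-p,\zeta\theta)&\text{with probability }1-\varphi(p).\end{cases}\tag{15}$$

In place of (3), suppose that

$$\varphi'(p)<\frac{\varphi(p)|v'(p)|+\zeta(1-\varphi(p))|v'(1-p)|}{v(p)+\zeta v(1-p)},\qquad0\le p\le1.\tag{16}$$

This is condition (57) of [11], with every derivative evaluated at $\theta=0$, as it is in the proof given there. Define

$$W(p)=\varphi(p)v(p)-\zeta(1-\varphi(p))v(1-p),$$

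$$N(p)=\varphi(p)v(p)^2+\zeta^2(1-\varphi(p))v(1-p)^2.$$

THEOREM 3 (Norman [11], Theorem 4). *Suppose that (2) and (14)–(16) hold, and that for each small $\theta>0$ the distribution of $p_n$ converges to $F_\theta$. Then $W$ has a unique zero $\rho\in(0,1)$, and (7) holds with $\sigma$ given by (6).*

PROOF. The uniform expansion $L(p,\theta)=p+\theta v(p)+O(\theta^2)$ gives (12), and $W,N\in C^2$ because $v\in C^2$. Since $v(1)=0$, we have $W(0)>0>W(1)$. Condition (16) says that $W'<0$, and $N>0$ by (2) and (14). Hence (13) holds and Theorem 2 applies. ∎

Norman's hypotheses include (14) and also ensure the convergence of the distribution of $p_n$. His expression for the variance agrees with (6), because in his notation $W=\partial V/\partial\theta$ and $2N=\partial^2M/\partial\theta^2$ at $\theta=0$.

**4. Theorem 4.** In the generalized pattern model, $p_n$ takes values in $\{0,1/m,\dots,1\}$. From $p$ it moves up by $1/m$ with probability $\lambda(p)$, moves down by $1/m$ with probability $\mu(p)$, and otherwise stays in place. Assume that $\lambda,\mu\in C^2([0,1])$, that $\lambda+\mu\le1$, and that

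$$\lambda>0\ \text{on }[0,1),\qquad\mu>0\ \text{on }(0,1],\qquad\lambda(1)=\mu(0)=0,\qquad\lambda'<\mu'\ \text{on }[0,1].\tag{17}$$

The chain is finite and irreducible. Let $F^{(m)}$ be its stationary distribution function, which is also its limiting distribution function whenever the chain is aperiodic.

THEOREM 4 (Norman [11], Theorem 5). *Under these assumptions the equation $\lambda(\rho)=\mu(\rho)$ has a unique root $\rho\in(0,1)$, and for every real $y$*

$$\lim_{m\to\infty}F^{(m)}(\rho+m^{-1/2}y)=\Phi(y/\sigma),\qquad\sigma^2=\frac{\lambda(\rho)+\mu(\rho)}{2(\mu'(\rho)-\lambda'(\rho))}.$$

PROOF. The relations (12) hold without remainders for $\theta=1/m$, $K=1$, $W=\lambda-\mu$ and $N=\lambda+\mu$. By (17), $W(0)>0>W(1)$, $W'<0$ and $N>0$. Apply Theorem 2 to the chain started in $F^{(m)}$. ∎
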